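# Gaussian Inputs That Remove the Curse of Dimensionality from Variable Selection in Nonparametric FIR Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** - Deciding which variables enter an unknown smooth system appears to need exponentially many data. We determine when polynomially many suffice, for a nonlinear finite impulse response system with bounded derivatives up to a fixed order $r\ge2$, observed in Gaussian noise along one record. The input is any stationary Gaussian sequence with a Hölder continuous spectral distribution. The required length is polynomial in the number of variables and in the inverse detection level if and only if two conditions hold: the input is persistently exciting at a polynomial rate, and its autocorrelation returns within $\epsilon$ of one at a lag polynomial in $1/\epsilon$. One quadratic least squares fit then selects and ranks the variables. White noise and every fixed ARMA input fail the second condition, but we construct inputs that satisfy both. For every $\eta>0$, one such input and one order $r$ allow the mean squared partial derivatives to be estimated at the rate $N^{-1/2+\eta}$ in every fixed dimension.

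## 1. Introduction

Variable selection is meant to make nonlinear identification affordable. Once the idle variables are discarded, a function of fewer arguments remains to be estimated. The plan helps only if selection is itself cheaper than identification, and without a model structure it is not evident that this can be so.

We study the question for the nonlinear finite impulse response (FIR) system

$$y(k)=f(x(k))+v(k),\qquad x(k)=(u(k-1),\dots,u(k-q))^T,\qquad k=1,\dots,N. \tag{1}$$

Here $q\ge2$, the input $u$ is stationary, and the noise $v$ is iid $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $u$. An integer $r\ge2$ is fixed. All that is known about $f$ is that it lies in the class $\mathcal F_q$ of $C^r$ functions whose partial derivatives of orders $0,\dots,r$ are bounded by one. The variable $x_i$ contributes if $\partial_if\not\equiv0$. As in [4, 11], its importance is

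$$\nu_i=E\,[\partial_if(x(k))]^2 .$$

Cheng and Bai [1] asked for a selection method that escapes the curse of dimensionality and whose number of parameters does not grow with $N$. Their overlap group Lasso assumes that $f$ lies in the span of a known finite basis, and it needs at least as many data as basis functions. Local methods [2] and kernel methods [4, 16] dispense with the basis, but do not give a polynomial data length over $\mathcal F_q$. Derivative averaging [3] avoids high dimensional smoothing, but the mean derivative with respect to a contributing variable can vanish.

For independent regressors the obstacle is real. Comminges and Dalalyan [5] showed that the sample size must be exponential in the number of contributing variables. Likewise, quadratic functionals can be estimated at the rate $N^{-1/2}$ only if the smoothness grows in proportion to the dimension [6].

The regressors in (1), however, are windows of one signal, and their dependence over time can change the answer. Among Gaussian inputs with a Hölder continuous spectral distribution, we characterize those for which selection needs only polynomially many data (Theorem 2.1). The decisive quantity is the time that the autocorrelation takes to return close to one. We then construct such inputs, and obtain a nearly parametric rate with a smoothness order that does not depend on $q$ (Theorem 3.1). To our knowledge, neither the characterization nor the existence of a single stationary Gaussian input that works in all dimensions was known.

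## 2. Recurrence approach

Write $e(\omega)=\exp(\sqrt{-1}\,\omega)$.

**Assumption 2.1** *The input is stationary Gaussian with zero mean, unit variance and autocorrelation $\rho(t)=\int e(t\omega)\,d\mu(\omega)$. There are $A\ge1$ and $0<\alpha\le1$ such that $\mu(I)\le A|I|^\alpha$ for every arc $I$ of the circle.*

The assumption holds whenever there is a spectral density in $L^s$ for some $s>1$. It therefore covers white noise, ARMA inputs and fractional noise. It also allows many singular spectra.

Let $\Sigma_n$ be the covariance matrix of $n$ consecutive inputs and $\lambda_n$ its smallest eigenvalue. Since $\mu$ has no atoms, $0<\lambda_n\le1$. Define the *recurrence time*

$$T(\epsilon)=\min\{p\ge1:\ \rho(p)\ge1-\epsilon\},$$

with $\min\emptyset=\infty$. We consider two conditions, each for some finite $B$:

- **(R)** Polynomial recurrence: $T(\epsilon)\le\epsilon^{-B}$ for all $0<\epsilon\le1/2$.
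- **(P)** Polynomial excitation: $\lambda_q\ge q^{-B}$ for all $q\ge2$.

A procedure *selects at level* $\tau\in(0,1]$ if, for every $f\in\mathcal F_q$, with probability at least $3/4$ it returns all $i$ with $\nu_i\ge\tau$ and no $i$ with $\partial_if\equiv0$. It may use the law of the input. Let $N^*(q,\tau)$ be the least $N\ge1$ for which such a procedure exists. Constants $c,C>0$ may depend on $r,\sigma,A,\alpha,B$. They depend on $q$ only when a subscript says so.

**Theorem 2.1** *Consider the system (1) under Assumption 2.1.*

1. *A bound $N^*(q,\tau)\le C(q/\tau)^C$ holds for all $q$ and $\tau$ if and only if (R) and (P) hold.*
2. *Let $\kappa(q)=\limsup_{\tau\to0}\log N^*(q,\tau)/\log(1/\tau)$. If (R) holds, then $\sup_q\kappa(q)<\infty$. If (R) fails, then $\kappa(q)\ge(q-1)/(6r)$ for every $q$.*
3. *For every $0<\epsilon\le1$,*
$$N^*\big(q,\,c(\epsilon/q^2)^r\big)\ \ge\ \min\Big\{T(\epsilon),\ \tfrac12\exp(c\,\epsilon\,q^\alpha)\Big\}.$$

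Parts 1 and 2 treat the two usual meanings of the curse: a data length that is not polynomial in $q$, and a convergence rate that deteriorates with $q$.

We first describe the method behind the upper bounds. For a lag $p\ge q$, put

$$z(k)=\big(x(k)^T,\ x(k+p)^T\big)^T\in\mathbb R^{2q}.$$

Let $\Gamma$ be its covariance matrix and $\gamma_p\in(0,1]$ the smallest eigenvalue of $\Gamma$. Set

$$W_i=(\Gamma^{-1}z)_i(\Gamma^{-1}z)_{q+i}-(\Gamma^{-1})_{i,q+i}.$$

Then $EW_i^2\le2\gamma_p^{-2}$. Two Gaussian integrations by parts give

$$E[g(z)W_i]=E[\partial_i\partial_{q+i}\,g(z)] \tag{2}$$

for polynomials $g$ and for functions with bounded derivatives up to order two. Apply this to $g(z)=f(x(k))f(x(k+p))$. One derivative falls on each factor, so

$$E[y(k)y(k+p)W_i]=E[\partial_if(x(k))\,\partial_if(x(k+p))]=:\nu_i(p). \tag{3}$$

By stationarity and the bound on the second derivatives,

$$0\le\nu_i-\nu_i(p)=\tfrac12E\big[\partial_if(x(k+p))-\partial_if(x(k))\big]^2\le q^2(1-\rho(p)). \tag{4}$$

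As an illustration, take $f=\sin x_1\sin x_2$, whose mean derivatives all vanish. If both windows have covariance $I$ and their cross-covariance is $\varrho I$, then $\nu_1(p)=\exp(-2)\cosh\varrho\,\sinh\varrho$. This is zero for white noise and tends to $\nu_1$ as $\varrho\to1$.

The moment (3) is also a regression coefficient. With $n=N-p$, consider

$$J(g)=\sum_{k=1}^{n}\big[y(k)y(k+p)-g(z(k))\big]^2 \tag{5}$$

over polynomials $g$ of degree at most two. There are $M=(q+1)(2q+1)$ parameters, whatever $f$ and $N$ are. Let $\hat\nu_i(p)$ be the coefficient of $z_iz_{q+i}$ in a minimizer.

**Algorithm for selection at level $\tau$:**

Step 1: Set $L=\lceil4\pi q^{3/2}/\sqrt{\lambda_q}\,\rceil$ and $p=L\cdot T\big(\tau/(2qL)^2\big)$, assuming that this is finite.

Step 2: Minimize (5).

Step 3: Rank the variables by $\hat\nu_i(p)$ and keep those with $\hat\nu_i(p)\ge\tau/2$.

**Theorem 2.2** *Under Assumption 2.1, let $f\in\mathcal F_q$, $p\ge q$, $N\ge3p$ and $0<\delta<1$. With probability at least $1-\delta$,*

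$$\max_i|\hat\nu_i(p)-\nu_i(p)|\le\frac{C_0\sqrt A\,q^3}{\delta\,\gamma_p^2\,N^{\alpha/2}}, \tag{6}$$

*provided that the right side is at most one. The constant $C_0$ depends only on $\sigma$.*

Proof: A recurrent input is not mixing, so the averaging has to come from Assumption 2.1 alone. In this proof $C$ depends only on $\sigma$.

(a) *Covariance bounds.* This step is classical; compare [15]. Let $V(\omega)=\sum_{j=1}^nb_je(j\omega)$ with $\|b\|=1$, and cut the circle into $n$ equal arcs. On each arc $I$,

$$\max_I|V|^2\le\frac n{2\pi}\int_I|V|^2+2\int_I|VV'|.$$

By Parseval's identity and Cauchy–Schwarz, these maxima sum to at most $(1+4\pi)n$. Each arc has mass at most $2\pi An^{-\alpha}$. This gives the first of the bounds

$$\|\Sigma_n\|\le90An^{1-\alpha},\qquad \sum_{|t|\le2n}\rho(t)^2\le CAn^{1-\alpha}, \tag{7}$$

which hold for every $n$. The second follows from

$$2n\sum_{|t|\le2n}\rho(t)^2\le\|\Sigma_{4n}\|_F^2\le4n\|\Sigma_{4n}\|.$$

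(b) *Time averages.* Now let $n=N-p\ge p+q$. We claim that every square integrable $F$ satisfies

$$\operatorname{Var}\Big(\frac1n\sum_{k=1}^nF(z(k))\Big)\le CAq^2\gamma_p^{-2}n^{-\alpha}\,EF^2. \tag{8}$$

Write $F=EF+\ell^Tz+F_2$, where $F_2$ is orthogonal to all affine functions. Since $\|\ell\|^2\le EF^2/\gamma_p$, the average of $\ell^Tz(k)$ has variance at most $2q\,EF^2\|\Sigma_n\|/(n\gamma_p)$.

For $F_2$, let $R_t=\Gamma^{-1/2}E[z(t)z(0)^T]\Gamma^{-1/2}$, a matrix of norm at most one. In whitened coordinates, conditional expectation acts on Hermite polynomials of degree $l$ as the $l$th tensor power of $R_t$ [13, Ch. 4]. Therefore

$$|E[F_2(z(t))F_2(z(0))]|\le\|R_t\|^2EF^2.$$

The $4q^2$ entries of $E[z(t)z(0)^T]$ have the form $\rho(t+d)$ with $|d|\le n$. So (7) gives $\sum_{|t|<n}\|R_t\|^2\le CAq^2\gamma_p^{-2}n^{1-\alpha}$, and (8) follows.

(c) *Least squares.* Let $\psi(z)\in\mathbb R^M$ list the orthonormal Hermite polynomials of degree at most two in $\Gamma^{-1/2}z$. Their fourth moments are at most 15. Put

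$$Y_k=y(k)y(k+p),\qquad \beta^*=E[Y_k\psi(z(k))],$$

$$\hat G=\frac1n\sum_k\psi(z(k))\psi(z(k))^T,\qquad \hat b=\frac1n\sum_kY_k\psi(z(k)).$$

Bessel's inequality and $|f|\le1$ give $\|\beta^*\|\le1$.

Inequality (8) applies to each entry of $\hat G$ and to the noise-free part of each entry of $\hat b$. The noise adds three sums to such an entry, coming from $v(k)f(x(k+p))$, $f(x(k))v(k+p)$ and $v(k)v(k+p)$. Each sum has uncorrelated terms, so their total $L^2$ norm is at most $(2\sigma+\sigma^2)/\sqrt n$. Since $M\le6q^2$,

$$D:=\|\hat G-I\|_F+\|\hat b-\beta^*\|\quad\text{satisfies}\quad ED\le C\sqrt A\,q^3\gamma_p^{-1}N^{-\alpha/2}.$$

If $D\le1/2$, the minimizer of (5) is $\hat\beta^T\psi$, where

$$\hat\beta-\beta^*=\hat G^{-1}\big[\hat b-\beta^*-(\hat G-I)\beta^*\big].$$

Hence $\|\hat\beta-\beta^*\|\le2D$.

By (2), the coefficient of $z_iz_{q+i}$ in a fixed quadratic polynomial $g$ is $E[gW_i]$. As $W_i$ is itself quadratic, (3) shows that this coefficient equals $\nu_i(p)$ for $g=\beta^{*T}\psi$. Cauchy–Schwarz gives $|\hat\nu_i(p)-\nu_i(p)|\le2\sqrt2\,D/\gamma_p$ for all $i$. Markov's inequality completes the proof. ∎

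The bounds (4) and (6) pull in opposite directions. The two windows must nearly coincide, yet their joint covariance must not be too close to singular. The next lemma gives a lower bound on $\gamma_p$ whose exponent does not depend on $q$.

**Lemma 2.1** *Under Assumption 2.1, if $p\ge4\pi q^{3/2}/\sqrt{\lambda_q}$, then $\gamma_p\ge(Ap^3)^{-3/\alpha}$.*

Proof: Write $\lambda=\lambda_q$, and let $a,b\in\mathbb R^q$ satisfy $\|a\|^2+\|b\|^2=1$. The variance of $a^Tx(k)+b^Tx(k+p)$ is $\int|H|^2d\mu$, where

$$H(\omega)=U(\omega)+e(p\omega)V(\omega),\qquad U=\sum_{j=1}^qa_je(-j\omega),\quad V=\sum_{j=1}^qb_je(-j\omega).$$

Assume $\|b\|^2\ge1/2$. The other case is the same after multiplying $H$ by $e(-p\omega)$. We have

$$|V|^2\le q,\qquad |U'|,|V'|\le q^{3/2},\qquad \int|V|^2d\mu\ge\lambda/2.$$

So the set $\Omega=\{|V|^2\ge\lambda/4\}$ has $\mu(\Omega)\ge\lambda/(4q)$.

Cut the circle into $2p$ arcs of length $\pi/p$. If $\omega\in\Omega$ and $\omega'$ lies in the same arc, then

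$$\begin{aligned}|H(\omega')-H(\omega)|&\ge|V(\omega)|\,|e(p\omega')-e(p\omega)|-2q^{3/2}|\omega'-\omega|\\&\ge\big(p\sqrt\lambda/\pi-2q^{3/2}\big)|\omega'-\omega|\ \ge\ 2|\omega'-\omega|.\end{aligned}$$

Thus $\Omega\cap\{|H|\le t\}$ meets each arc in a set of diameter at most $t$, and its total mass is at most $2pAt^\alpha$.

For $t=(\lambda/(16Apq))^{1/\alpha}$, that mass is at most $\lambda/(8q)$. Consequently

$$\int|H|^2d\mu\ge\frac{t^2\lambda}{8q}\ge\Big(\frac{\lambda}{16Apq}\Big)^{3/\alpha}\ge(Ap^3)^{-3/\alpha},$$

where the last step uses $p^2\ge16q/\lambda$. ∎

For the converse, we show that no procedure can do without nearly repeated regressors. Let $\bar x=(x_1,\dots,x_{q-1})$.

**Lemma 2.2** *There is $c_r>0$, depending only on $r$, with the following property. Under Assumption 2.1, if $0<h\le1$ and*

$$\sum_{1\le k<l\le N}\operatorname{Prob}\{\|\bar x(k)-\bar x(l)\|_\infty\le h\}\le\tfrac14, \tag{9}$$

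*then $N^*(q,c_r(h/q)^{2r})>N$.*

Proof: Choose a smooth function $\phi:\mathbb R\to[0,1]$ of period one that vanishes near the integers and equals one at distance at least $1/(8q)$ from them. It can be chosen with $|\phi^{(l)}|\le(C_rq)^l$ for $l\le r$, where $C_r\ge1$. Put

$$\Phi(\bar x)=\prod_{j<q}\phi(x_j/h),\qquad a=\Big(\frac h{C_rq}\Big)^r.$$

Give each cell of the grid $h\mathbb Z^{q-1}$ an independent phase, uniform on $[0,2\pi)$. Let $\theta(\bar x)$ be the phase of the cell containing $\bar x$, and define

$$f_0(x)=a\,\Phi(\bar x)\cos\theta(\bar x),\qquad f_1(x)=a\,\Phi(\bar x)\cos(x_q+\theta(\bar x)). \tag{10}$$

Since $\Phi$ vanishes near the cell boundaries, both functions are smooth. By the choice of $a$ they belong to $\mathcal F_q$. The variable $x_q$ does not contribute to $f_0$.

We next bound its importance for $f_1$. The standard normal density, summed over any translate of $h\mathbb Z$, is at most $1/h+1/\sqrt{2\pi}\le2/h$. Hence $\operatorname{Prob}\{\phi(x_j/h)\ne1\}\le1/(2q)$, and $\operatorname{Prob}\{\Phi=1\}\ge1/2$.

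For fixed $x$, the event $|\sin(x_q+\theta(\bar x))|\le1/40$ has probability at most $1/40$ over the phases. By Markov's inequality, for a set of phases of probability at least $0.9$, this event has probability at most $1/4$ over $x$. For those phases, $f_1$ has

$$\nu_q\ge\tau:=a^2/6400.$$

Suppose a procedure selects at this level from $N$ data. Averaged over the phases, it keeps $x_q$ with probability at most $1/4$ under $f_0$, and at least $0.9\cdot3/4$ under $f_1$.

Now condition on an input for which the $\bar x(k)$ lie in distinct cells. The $N$ arguments of the cosine in (10) are then iid uniform modulo $2\pi$ in both cases, so the outputs have the same law. By (9), the two probabilities of keeping $x_q$ differ by at most $1/4$. This is a contradiction. ∎

**Proof of Theorem 2.1:**

*Upper bounds in parts 1 and 2.* Take $L$ and $p$ from Step 1. The triangle inequality in $L^2$ gives $1-\rho(Lt)\le L^2(1-\rho(t))$. So the bias (4) is at most $\tau/4$.

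Since $p\ge L$, Lemma 2.1 applies and $q^3\le p^2$. With $\delta=1/4$, the right side of (6) is at most $Cp^{20/\alpha}N^{-\alpha/2}$. Once this is below $\tau/4$, Step 3 selects at level $\tau$. It also orders correctly any two variables whose importances differ by at least $\tau$. Therefore

$$N^*(q,\tau)\le C\left[\frac L\tau\,T\Big(\frac{\tau}{(2qL)^2}\Big)\right]^{40/\alpha^2}. \tag{11}$$

Under (R), this gives $\kappa(q)\le40(B+1)/\alpha^2$. If (P) also holds, $L$ is polynomial in $q$, and (11) is polynomial in $q/\tau$.

*Lower bound in part 2.* Suppose $1-\rho(p)\ge\epsilon$ with $\epsilon\le1$, and put $\Delta=\bar x(k+p)-\bar x(k)$. For a unit vector $b$,

$$\operatorname{Var}(b^T\Delta)=\int|Q(e(\omega))|^2\,d\mu_p(\omega),\qquad d\mu_p=|e(p\omega)-1|^2d\mu,$$

where $Q$ is the polynomial of degree less than $q$ with coefficient vector $b$. The measure $\mu_p$ has mass at least $2\epsilon$ and satisfies $\mu_p\le4\mu$.

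Factor $Q(w)=b_*\prod_j(w-w_j)$. Its maximum modulus on the unit circle is at least one, so $|b_*|\prod_j(1+|w_j|)\ge1$. If $|w|=1$ and the arguments of $w$ and $w_j$ differ by at least $t\le\pi$, then

$$|w-w_j|\ge(1+|w_j|)\sin(t/2)\ge(1+|w_j|)\,t/\pi.$$

Thus $|Q|\ge(t/\pi)^q$ outside at most $q$ arcs of length $2t$. For $t=\frac12(\epsilon/(4Aq))^{1/\alpha}$, these arcs have $\mu_p$-mass at most $\epsilon$. Hence the covariance of $\Delta$ is at least $\epsilon(t/\pi)^{2q}I$. Bounding the Gaussian density by its maximum gives

$$\operatorname{Prob}\{\|\Delta\|_\infty\le h\}\le C_q\,\epsilon^{-C_q}h^{q-1}. \tag{12}$$

If (R) fails, then for each $l\ge1$ there is $\epsilon_l\le1/2$ with $T(\epsilon_l)>\epsilon_l^{-l}$. Set

$$N_l=\lfloor\epsilon_l^{-l}\rfloor,\qquad h_l=N_l^{-3/(q-1)}.$$

Then $N_l\to\infty$, and every lag $p\le N_l$ has $1-\rho(p)>\epsilon_l=N_l^{-o(1)}$. By (12), the sum in (9) is at most $N_l^{-1+o(1)}$. For large $l$, Lemma 2.2 gives

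$$N^*\big(q,\ c_qN_l^{-6r/(q-1)}\big)>N_l.$$

So $\kappa(q)\ge(q-1)/(6r)$.

*Necessity in part 1.* A polynomial bound makes $\kappa$ bounded, so (R) holds by part 2.

For (P), let $b$ be a unit eigenvector of $\Sigma_q$ for $\lambda_q$, and compare $f=0$ with $f=\sin(b^Tx)$. Both are in $\mathcal F_q$. Since $E\cos^2(b^Tx)\ge1/2$, the second has $\nu_i\ge1/(2q)$ for some $i$. Selection at that level forces the two laws of the data to be at total variation distance at least $1/2$. Their Kullback–Leibler divergence is at most $N\lambda_q/(2\sigma^2)$. Pinsker's inequality gives

$$N^*(q,1/(2q))\ge\sigma^2/\lambda_q,$$

and (P) follows.

*Part 3.* Let $1\le p<T(\epsilon)$, and let $S$ be the covariance matrix of $\Delta$. Then $\operatorname{tr}S\ge2\epsilon(q-1)$, and $\|S\|\le360Aq^{1-\alpha}$ by (7). For $h=\sqrt\epsilon$, the event $\|\Delta\|_\infty\le h$ implies $\|\Delta\|^2\le\frac12\operatorname{tr}S$. For any $s>0$, its probability is therefore at most

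$$\exp(\tfrac s2\operatorname{tr}S)\det(I+2sS)^{-1/2}\le\exp\big(-\tfrac s2\operatorname{tr}S+s^2\|S\|\operatorname{tr}S\big).$$

At $s=1/(4\|S\|)$, this is at most $\exp(-2c\epsilon q^\alpha)$. So (9) holds whenever $N\le T(\epsilon)$ and $N\le\frac12\exp(c\epsilon q^\alpha)$. Lemma 2.2 finishes the proof. ∎

Several comments follow.

- **Ordinary inputs.** If $\mu$ has a nonzero absolutely continuous part, the Riemann–Lebesgue lemma gives $\limsup\rho(p)<1$. Also $\rho(p)<1$ for each $p\ge1$, so $T(\epsilon)=\infty$ for some $\epsilon$. Part 3 then requires a record exponential in $q^\alpha$ at a level of order $q^{-2r}$. For white noise and ARMA inputs, $\alpha=1$.

- **Unknown spectrum.** Under (R) and (P), it is enough to know the constants $A,\alpha,B$. Compute $L$ with $q^{-B}$ in place of $\lambda_q$. Some lag in a known range $[L,\bar p]$, with $\bar p$ polynomial in $q/\tau$, has $1-\rho(p)\le\tau/(8q^2)$. By Isserlis' formula and (7), each sample autocovariance in this range has variance $O(N^{-\alpha})$ when $N\ge3\bar p$. For polynomial $N$, all are within $\tau/(16q^2)$ of the truth with probability $7/8$. The lag that maximizes them then has bias at most $\tau/4$. Apply (6) to every lag in the range with $\delta=1/(8\bar p)$.

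- **Identification remains cursed.** Take $f_0$ in (10) with $h=\sqrt{\lambda_q}\,(4N)^{-1/(q-1)}$. The cells visited by the record have total probability at most $1/4$, and the other phases are independent of the data. So every estimator of $f$ has worst-case mean squared error at least $a^2/8=c_qN^{-2r/(q-1)}$, even under (R) and (P).

- **Output lags.** No exogenous input can help in the same way for a general NARX system. Suppose there are $m\ge2$ output lags, with iid $\mathcal N(0,\sigma^2)$ initial outputs. In (10), take $q=m$ and $h=\min(1,\sigma)$, with $y(k-1)$ in place of $x_q$ and the older outputs in place of $\bar x$. Given the phases and the past, each output is Gaussian with variance $\sigma^2$. So $y(k-1)$ has importance at least $a^2(1-\exp(-2\sigma^2))/4$ under $f_1$, and two given regressors share a cell with probability at most $2^{1-m}$. Averaged over the phases, the two models generate the same law until a cell is repeated. Selection at this level thus needs $N>2^{m/2-1}$.

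- **Earlier ideas.** Comparing outputs at nearby regressors is the principle of false nearest neighbors [7] and of the $\delta$-test [8]. Close pairs are supplied by design in [9] and by a random walk in [10]. That a quadratic fit under a Gaussian law recovers the mean Hessian is the basis of principal Hessian directions [12]. Lower bounds through cells that rarely hold two observations appear in [6]. The contribution here is to turn these ideas into an exact condition on the input. Lemma 2.1 is the step that keeps the exponent free of the dimension.

## 3. Two explicit inputs

The first input is tuned to given $q$ and $\tau$. Let $w$ be standard Gaussian white noise, and take the stationary solution of

$$u(k)=\varrho\,u(k-q)+\sqrt{1-\varrho^2}\,w(k),\qquad \varrho=1-\frac{\tau}{4q^2}.$$

Assumption 2.1 holds with $\alpha=1$ and $A=8q^2/\tau$. At $p=q$ we have $\gamma_p=1-\varrho$. By (4) and (6), $N=Cq^{16}\tau^{-7}$ data suffice, with $C$ depending only on $\sigma$.

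Each regressor is exactly $\mathcal N(0,I)$, so the importances $\nu_i$ are the same as under white noise. Yet white noise needs exponentially many data at a level of order $q^{-2r}$. The curse is therefore not determined by the distribution of a single regressor.

The second input serves all $q$ and $\tau$ at once. Gaussian sequences with $\sup_{p\ge1}\rho(p)=1$ are called rigid in ergodic theory, and building them by restricting digits is a familiar device [14]. We need a version with polynomial rates.

**Theorem 3.1** *For every $0<\eta<1/2$, there are an integer $r$ and an input satisfying Assumption 2.1, (R) and (P) with the following property. For every fixed $q$, there are estimators $\tilde\nu_i$ such that*

$$\sup_{f\in\mathcal F_q}\operatorname{Prob}\Big\{\max_i|\tilde\nu_i-\nu_i|>N^{-1/2+\eta}\Big\}\to0\qquad\text{as }N\to\infty.$$

*Neither the input nor $r$ depends on $q$.*

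Proof: (a) *Construction.* Set

$$b=\lceil4/\eta\rceil,\qquad K=\lceil160/\eta\rceil,\qquad m=bK,\qquad r=m+1.$$

For $j\ge0$, let $n_j=b2^j$ and $p_j=2^{n_j}$, so that $p_{j+1}=p_j^2$. Call the positions $n_j+1,\dots,n_j+2^j$ the $j$th block.

Draw an integer $Z\ge0$ with $\operatorname{Prob}\{Z\ge j\}=p_j^{-K}$ for $j\ge1$. Let $\xi\in[0,1]$ have binary digits equal to zero in all blocks $j\ge Z$, and independent fair digits elsewhere. Let $\mu$ be the law of $\pm2\pi\xi$ with an independent fair sign. The input is the stationary Gaussian sequence with this spectral measure.

(b) *Assumption 2.1.* The blocks occupy at most $2n/b$ of the first $n$ positions. So $\xi$ falls in any dyadic interval of length $2^{-n}$ with probability at most $2^{-\alpha n}$, where $\alpha=1-2/b>1/2$. Any short arc is covered by two dyadic arcs of comparable length, and the assumption follows.

(c) *Condition (R).* If $Z\le j$, the fractional part of $p_j\xi$ is at most $p_j^{-1/b}$. Since $\operatorname{Prob}\{Z>j\}=p_j^{-2K}$,

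$$1-\rho(p_j)\le2\pi^2p_j^{-2/b}+2p_j^{-2K}\le22\,p_j^{-2/b}.$$

Together with $p_{j+1}=p_j^2$, this gives $T(\epsilon)\le(22/\epsilon)^b$.

(d) *Condition (P).* Given any value $Z\ge j$, the first $n_j$ digits are fair and independent of the rest. Hence $E[e(2\pi t\xi)\mid Z]=0$ for integers $0<|t|<p_j$. For $j\ge1$ and $q\le p_j$, this part of $\mu$ contributes $p_j^{-K}I$ to $\Sigma_q$, and the remainder is positive semidefinite. Thus $\lambda_q\ge\max(p_1,q^2)^{-K}$.

(e) *The estimator.* For large $N$, choose $p=p_j$ with $N^{1/(2K)}<p\le N^{1/K}$. We extrapolate the lags $p,2p,\dots,mp$ to lag zero:

$$\tilde\nu_i=\sum_{l=1}^md_l\,\hat\nu_i(lp),\qquad d_l=2(-1)^{l+1}\binom{2m}{m+l}\Big/\binom{2m}m.$$

From here on, $C_q$ may also depend on $\eta$. Apply Lemma 2.1 and (6) to each of the $m$ lags, with $\delta=N^{-\eta/4}$. With probability at least $1-m\delta$,

$$\max_{i,l}|\hat\nu_i(lp)-\nu_i(lp)|\le C_q\,p^{40}N^{\eta/4-\alpha/2}\le C_qN^{-1/2+3\eta/4}. \tag{13}$$

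(f) *The bias.* Put $g=\partial_if$. Stationarity and Vandermonde's identity give

$$\binom{2m}m\Big(\nu_i-\sum_{l=1}^md_l\nu_i(lp)\Big)=E\Big[\sum_{l=0}^m(-1)^l\binom ml g(x(lp))\Big]^2. \tag{14}$$

Write $u=u^{(1)}+u^{(2)}$, where the terms are independent and their spectral measures are the parts of $\mu$ with $Z\le j$ and $Z>j$. The second term has variance $p^{-2K}$. As $g$ is Lipschitz, dropping it changes the bracket in (14) by at most $C_qp^{-K}$ in $L^2$.

On the spectrum of $u^{(1)}$, the angle $p\omega$ is congruent modulo $2\pi$ to a number $s(\omega)$ with $|s(\omega)|\le2\pi p^{-1/b}<\pi$. Use the spectral representation $u^{(1)}(k)=\int e(k\omega)\,d\zeta(\omega)$ to define, for real $t$,

$$X_a(t)=\int e\big(-a\omega+t\,s(\omega)\big)\,d\zeta(\omega),\qquad a=1,\dots,q.$$

This process is real because $s$ is odd, and it has smooth paths because $s$ is bounded. At an integer $l$, $X(l)$ is the regressor of $u^{(1)}$ at time $lp$. The $n$th derivative of each coordinate is Gaussian with standard deviation at most $(2\pi p^{-1/b})^n$.

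By the chain rule, the $m$th derivative of $g(X(t))$ is a finite sum. Each term is a bounded derivative of $g$ times a product of derivatives of $X$ whose orders add up to $m$. By Hölder's inequality, the sum has $L^2$ norm at most $C_qp^{-m/b}=C_qp^{-K}$.

An $m$th difference with unit step is, up to sign, an average of the $m$th derivative. So (14) is at most $C_qp^{-2K}\le C_q/N$, uniformly over $\mathcal F_q$. Combining this with (13) proves the theorem. ∎

No input can improve the exponent $1/2$ in this estimation problem. Indeed, the systems $t\sin x_1$ with $t=1/2$ and $t=1/2+\epsilon N^{-1/2}$ have divergence at most $\epsilon^2/(2\sigma^2)$, while their importances differ by order $\epsilon N^{-1/2}$. For an input that satisfies Assumption 2.1 but fails (R), Theorem 2.1 rules out every exponent above $6r/(q-1)$.

## 4. Concluding remarks

For smooth FIR systems and Gaussian inputs satisfying Assumption 2.1, the objective set in [1] can be met without a basis for $f$ exactly when the input is polynomially recurrent and polynomially exciting. A least squares problem with $O(q^2)$ parameters then selects and ranks the variables, although the same record cannot identify the system at any dimension-free rate.

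Inputs satisfying (R) have singular spectra, so the positive results bear mainly on input design, while the lower bounds cover the usual noise models. The exponents in (11) and the order $r$ in Theorem 3.1 are large and have not been optimized. The best rate for a given $r$ remains open, as does a characterization for non-Gaussian inputs or for spectra outside Assumption 2.1. Finally, importance here means the mean squared partial derivative. We do not know whether a recurrent record also permits ranking by Goodness of Fit [16] with polynomially many data.
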